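# Optimal semicouplings of Lebesgue and Poisson near saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal semicoupling of Lebesgue measure and a Poisson process of intensity $1-\varepsilon$ gives unit volume to each point and leaves a fraction $\varepsilon$ of space unused. We determine how much quadratic cost is saved, compared with intensity one, in every dimension $d\ge3$. The saving is of order $\varepsilon^{2/3}$ for $d=3$, asymptotic to $\frac1{\sqrt2\,\pi}\varepsilon\log\frac1\varepsilon$ for $d=4$, and of order $\varepsilon(\log\frac1\varepsilon)^{2/d}$ for $d\ge5$.

The proof compares the Kantorovich potential at intensity one with the Coulomb potential of the points. It also shows that the weights of the optimal Laguerre tessellation can be chosen equivariantly if and only if $d\ge5$.

## 1. Introduction and statement of main results

(a) A *semicoupling* of Lebesgue measure and a Poisson process of intensity $\beta\le1$ is a random measure $q$ on $\mathbb R^d\times\mathbb R^d$ whose second marginal is the process and whose first marginal is at most Lebesgue measure. Put
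$$\mathfrak c(\beta)=\inf_q\ \mathbb E\int_{\mathbb R^d\times[0,1)^d}|x-y|^2\,dq(x,y),$$
where $q$ runs through the equivariant semicouplings. Huesmann and Sturm [HS] introduced this problem and proved that it has a unique minimizer whenever the cost is finite. They also showed that $\mathfrak c$ is nondecreasing, and that $\mathfrak c(1)<\infty$ exactly for $d\ge3$.

(b) For $\beta<1$ the minimizer decides which part of space to discard. What is this freedom worth when only a small fraction may be discarded? One might expect a saving proportional to that fraction. In fact the saving is larger in every dimension, and it reveals a second critical dimension, $d=4$.

**Theorem 1.1.** *Let $d\ge3$. As $\varepsilon\downarrow0$,*
$$\mathfrak c(1)-\mathfrak c(1-\varepsilon)\ \begin{cases}\ \asymp\ \varepsilon^{2/3},& d=3,\\[3pt] \ \sim\ \dfrac1{\sqrt2\,\pi}\,\varepsilon\log\dfrac1\varepsilon,& d=4,\\[8pt] \ \asymp\ \varepsilon\Big(\log\dfrac1\varepsilon\Big)^{2/d},& d\ge5.\end{cases}$$

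Here $\asymp$ means that the ratio stays between two positive constants depending only on $d$. In particular, the marginal cost of a further point diverges at saturation.

**Corollary 1.2.** *The one-sided derivatives of $\mathfrak c$ at $1-\varepsilon$ exist. They are $\asymp\varepsilon^{-1/3}$ for $d=3$, $\sim\frac1{\sqrt2\,\pi}\log\frac1\varepsilon$ for $d=4$, and $\asymp(\log\frac1\varepsilon)^{2/d}$ for $d\ge5$.*

(c) For $\beta=1$ the minimizer is induced by a map $T=\mathrm{id}+\nabla\phi$, whose cells form a Laguerre tessellation. The potential $\phi$, and with it the family of Laguerre weights, is determined up to an additive constant. Let $\mu$ denote the Poisson process, and let $g_1$ be the Green function of $-\Delta$ smoothed by the heat kernel at time one.

**Theorem 1.3.** *Let $d\ge3$ and $\beta=1$.*

(i) *There is a stationary field $N$, with all moments finite, such that*
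$$\phi(x)-\phi(0)=\int\big(g_1(y-x)-g_1(y)\big)\,d(\mu-1)(y)+N(x)-N(0).$$

(ii) *The constant can be chosen so that $\phi$ is stationary if and only if $d\ge5$. In this case the centered stationary version $\Phi$ satisfies $(\mathbb E|\Phi(0)|^m)^{1/m}\asymp m^{2/d}$ for $m\ge2$.*

(d) The following picture is only meant as orientation. Discarding volume at $x$ saves $-2\phi(x)$ to first order, so one should discard in the valleys of $\phi$.

For $d=3$, density fluctuations of size $\varepsilon$ occur at the scale $L=\varepsilon^{-2/3}$, where the valleys have depth $L^{1/2}$. For $d=4$, the potential is logarithmically correlated. Collecting the spare volume is affordable below the scale $\varepsilon^{-1/2}$, and it can be placed on a two-dimensional set of thick points. For $d\ge5$, the deepest valleys of density $\varepsilon$ are thinly populated regions of radius $(\log\frac1\varepsilon)^{1/d}$.

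(e) Excess supply in random matching was studied by Kanoria [Ka]. He showed that for $d\ge3$ it changes the mean matching length by at most a constant factor. See also [BM] for incomplete transport, and [HW] for the influence of boundary conditions on the limiting cost. We know of no earlier determination of the rate in Theorem 1.1 in any dimension $d\ge3$.

The linearization of the matching problem was proposed in [CLPS] and made rigorous in [AST], [GHO] and [GH]. Feng and Mordant [FM] recently found that dimension four is critical for the *variance* of the matching cost on the torus. For $d\ge5$, Feng [F] proved a central limit theorem, using second moment bounds for the Laguerre weights. Theorem 1.1 depends on events of probability $\varepsilon$. It therefore requires control of moments of order $\log\frac1\varepsilon$, with sharp growth.

A linear relative of our problem is the divisible sandpile. Its odometer at critical density has three similar regimes [LMPU]; see also [BP].

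(f) Several methods are borrowed. The iteration over scales in Section 6 follows the scheme of Goldman, Huesmann and Otto [GHO]. A stress along transport segments also appears in [FM]. Lemma 3.1 is a local stability estimate in the spirit of [DeM]. The flow in Section 4 is that of Dacorogna and Moser [DaM]. The multiscale selection for $d=4$ is modelled on second moment arguments for logarithmically correlated fields [BDG], [Ku].

We treat only quadratic cost, and we do not identify limiting constants for $d\ne4$.

### 1.1. Outline

Section 2 fixes the notation and states moment bounds for the displacement, whose proof is deferred to Section 6. In Section 3 we show that $T$ is approximately local and deduce that the nonlinear part of $\phi$ is stationary. In Section 4 we bound the saving from below by deforming the optimal coupling. In Section 5 we bound it from above by deforming the optimal potential.

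## 2. Set-up and basic concepts

From now on $d\ge3$, and $\mu$ has intensity one. Constants $c,C$ depend only on $d$ unless indicated otherwise. We write $B_R$ for the ball of radius $R$ around $0$, and $\langle Y\rangle_A$ for the average of $Y$ over $A$.

### 2.1. Admissible plans

A field or measure is called *stationary* if it is a translation equivariant measurable function of $\mu$. For a stationary field $Y$, the symbols $\mathbb EY$ and $\|Y\|_m$ refer to the random variable $Y(0)$. We freely use the bound $\|K*Y\|_m\le\|K\|_{L^1}\|Y\|_m$, integration by parts under the expectation, and the mass transport principle. By the latter, the mean of an invariant integrand against a stationary plan may be taken per unit volume of either marginal.

A stationary plan is *$\varepsilon$-admissible* if its second marginal is $\mu$ and its first marginal has a density $\rho\le1+\varepsilon$. Let $F(\varepsilon)$ be the minimal mean cost of such a plan, and define the *gain*
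$$G(\varepsilon)=F(0)-F(\varepsilon).$$
Dilation by $\beta^{1/d}$ gives
$$\mathfrak c(\beta)=\beta^{1-2/d}F(1/\beta-1).\tag{2.1}$$
Thus $\mathfrak c(1)-\mathfrak c(\beta)=G(1/\beta-1)+O(1-\beta)$, and it suffices to prove the asymptotics of Theorem 1.1 for $G(\varepsilon)$.

We use the following results of [HS] (Theorems 1.1, 1.3, 3.8, 3.10, 4.3 and Corollaries 3.11, 4.10). The minimum $F(\varepsilon)$ is finite and is attained by a unique stationary plan. For $\varepsilon=0$ this plan is $(\mathrm{id},T)_*dx$, where $T=\nabla u$ for a convex function $u:\mathbb R^d\to\mathbb R$.

### 2.2. Potential and stress

Normalize $u(0)=0$ and put
$$\phi=u-\tfrac12|x|^2,\qquad z=\nabla\phi=T-\mathrm{id},\qquad \psi(y)=\inf_x\big\{\tfrac12|x-y|^2+\phi(x)\big\}.$$
Then
$$\mathsf s(x,y):=\tfrac12|x-y|^2+\phi(x)-\psi(y)\ge0,\qquad \mathsf s(x,T(x))=0.\tag{2.2}$$
The field $z$ is stationary, and $\mathbb E|z|^2=F(0)$. Uniqueness and reflection symmetry give $\mathbb Ez=0$.

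The *stress* is the stationary matrix-valued measure $\tau$ defined by
$$\int h\,d\tau=\int\!\!\int_0^1(1-s)\,h(x+sz(x))\;z(x)\otimes z(x)\,ds\,dx.$$
Taylor expansion in the identity $\int h\,d\mu=\int h(x+z(x))\,dx$ yields
$$-\Delta\phi=\mu-1-\sum_{i,j}\partial_i\partial_j\tau_{ij}.$$
Let $P_t=e^{t\Delta}$, with kernel $k_t$. Define the centered stationary fields
$$\xi_t=P_t(\mu-1),\qquad \eta_t=\sum_{i,j}\partial_i\partial_jk_t*\tau_{ij},$$
and put
$$g_R=\int_{R^2}^\infty k_t\,dt,\qquad H_{r,L}=\int_{r^2}^{L^2}\xi_t\,dt,\qquad J_R=\int_{R^2}^\infty\nabla\xi_t\,dt.$$
By ergodicity, $P_tz\to0$ in $L^2$ as $t\to\infty$. Hence
$$P_t\Delta\phi=\eta_t-\xi_t,\qquad P_{R^2}z=J_R-\int_{R^2}^\infty\nabla\eta_t\,dt.\tag{2.3}$$
The integrals converge in $L^1$, because $\|\nabla\xi_t\|_2\le Ct^{-1/2-d/4}$ and $\|\nabla\eta_t\|_1\le Ct^{-3/2}$.

### 2.3. Standard inequalities

For $m\ge2$, Bernstein's inequality gives $\|\int h\,d(\mu-1)\|_m\le C(\sqrt m\|h\|_{L^2}+m\|h\|_{L^\infty})$. In particular,
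$$R^j\|\nabla^j\xi_{R^2}\|_m\le C_j\big(\sqrt m\,R^{-d/2}+mR^{-d}\big).\tag{2.4}$$
For $h\ge0$ and $s>0$, the Laplace functional gives
$$\mathbb P\Big(\int h\,d(\mu-1)\le-s\Big)\le\exp\big(-s^2/(2\|h\|_{L^2}^2)\big).\tag{2.5}$$
For independent centered $Y_j$, the Marcinkiewicz–Zygmund inequality reads
$$\Big\|\sum_jY_j\Big\|_m\le C\sqrt m\Big(\sum_j\|Y_j\|_m^2\Big)^{1/2}.\tag{2.6}$$
It extends to families that split into boundedly many independent subfamilies.

### 2.4. Moment bounds

The following result is proved in Section 6.

**Proposition 2.1.** *Let $m\ge2$.*

(i) $\|z\|_m\le Cm^{1/d}$. *Almost surely, $|z(x)|\le|x|/10$ for all large $|x|$.*

(ii) *For $R\ge m^{1/d}$ we have $R^2\|\eta_{R^2}\|_m+R^3\|\nabla\eta_{R^2}\|_m\le C(1+mR^{2-d})$.*

**Corollary 2.2.** *For $m\ge2$ and $R>0$,*
$$\|\phi-P_{R^2}\phi\|_m\le CRm^{1/d},\qquad \|\phi(x)\|_m\le Cm(1+|x|)^{1/2}.$$

*Proof.* We have $\|P_tz\|_m\le Cmt^{-1/4}$. This follows from part (i) if $t\le m^{2/d}$, and from (2.3), (2.4) and part (ii) otherwise. The field
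$$\phi-P_{R^2}\phi=-\int_0^{R^2}\nabla k_{t/2}*P_{t/2}z\,dt$$
is stationary and centered. Its norm is at most $C\min\{Rm^{1/d},mR^{1/2}\}$. For the second claim take $R=1+|x|$ and use $\|P_{R^2}\phi(x)-P_{R^2}\phi(0)\|_m\le|x|\,\|P_{R^2}z\|_m$. ∎

## 3. The potential

### 3.1. Locality of the optimal map

**Lemma 3.1.** *Let $\ell\ge1$. Let $\mu'$ agree with $\mu$ on $B_{3\ell}$ and be resampled independently outside, and let $z'$ be its optimal displacement. Then, for $m\ge2$,*
$$\big\|\langle|z-z'|\rangle_{B_\ell}\big\|_m\le Cm^C\ell^{-1/4}.$$

*Proof.* Primes denote the objects belonging to $\mu'$. Choose $0\le\chi\le1$, equal to one on $B_{2\ell}$ and supported in $B_{3\ell}$, with $|\nabla\chi|\le C/\ell$.

(a) On the support of $\chi$, the maps $T$ and $T'$ have the same image measure. By (2.2),
$$\int\chi(T')\,\mathsf s(x,T')\,dx=\int\chi(T')\big(\tfrac12|z'|^2+\phi\big)dx-\int\chi(T)\big(\tfrac12|z|^2+\phi\big)dx.$$
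Add the corresponding identity for $\int\chi(T)\,\mathsf s'(x,T)\,dx$, which is nonnegative. This gives
$$\int\chi(T')\,\mathsf s(x,T')\,dx\le I:=\int(\phi-\phi')\big(\chi(T')-\chi(T)\big)\,dx.$$
Put $Z=1+|z|+|z'|$. The last factor is at most $CZ/\ell$ and vanishes unless $\ell+|x|\le4\ell Z$. It is therefore bounded by $C\ell^{-1}Z^{d+2}(1+|x|/\ell)^{-d-1}$. Hölder's inequality, Proposition 2.1 and Corollary 2.2 yield $\|I\|_m\le Cm^C\ell^{d-1/2}$.

(b) By (2.2), $u(x+a)\ge u(x)+a\cdot y-\mathsf s(x,y)$ for all $a$. Take $y=T'(x)$, and take $a$ of length $t\le\ell/2$ in the direction of $T'(x)-T(x)$. Then
$$t|z-z'|(x)\le\mathsf s(x,T'(x))+\big[u(x+a)-u(x)-a\cdot T(x)\big].$$
The bracket is a nonnegative convex function of $a$. It is thus at most $2^d$ times its average over $B_{2t}$, and this average equals $\langle u\rangle_{x+B_{2t}}-u(x)$.

The last expression is the convolution of the positive measure $\Delta u$ with a nonnegative kernel of mass $Ct^2$ supported in $B_{2t}$. Its integral over $B_\ell$ is therefore at most
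$$Ct^2\int\chi\,\Delta u=Ct^2\Big(d\int\chi-\int\nabla\chi\cdot z\Big)\le Ct^2\ell^d\langle Z\rangle_{B_{3\ell}}.$$

(c) On $B_\ell$ we have $1-\chi(T')\le C|z'|/\ell$. Altogether,
$$\langle|z-z'|\rangle_{B_\ell}\le Ct^{-1}\ell^{-d}I+Ct\langle Z\rangle_{B_{3\ell}}+C\ell^{-1}\langle Z^2\rangle_{B_\ell}.$$
Choose $t=\ell^{-1/4}/2$. ∎

### 3.2. Self-averaging of the stress

**Lemma 3.2.** *For $R\ge1$ and $m\ge2$ we have $R^2\|\eta_{R^2}\|_m\le Cm^CR^{-1/16}$.*

*Proof.* Put $\ell=\sqrt R$, and tile space by cubes $Q_j$ of side $\ell/\sqrt d$ with centers $x_j$. Let $Y_j=\langle z\otimes z\rangle_{Q_j}$, and let $\tilde Y_j$ be its conditional expectation given $\mu$ in $x_j+B_{3\ell}$. Resampling outside this ball changes $Y_j$ by at most
$$\langle|z-z'|\rangle_{Q_j}^{1/2}\,\langle(|z|+|z'|)^3\rangle_{Q_j}^{1/2}.$$
Jensen's inequality and Lemma 3.1 give $\|Y_j-\tilde Y_j\|_m\le Cm^C\ell^{-1/8}$.

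Let $K=R^2D^2k_{R^2}$. For $x\in Q_j$ and $0\le s\le1$,
$$|K(x+sz)-K(x_j)|\le C\,\frac\ell R\,(1+|z|)^{d+2}R^{-d}(1+|x|/R)^{-d-1}.$$
By the definition of $\tau$, it follows that
$$\Big\|R^2\eta_{R^2}(0)-\tfrac12\sum_j|Q_j|\,K(x_j):\tilde Y_j\Big\|_m\le Cm^CR^{-1/16}.$$
Since $\mathbb E\eta_{R^2}=0$, the mean of the sum obeys the same bound. The $\tilde Y_j$ split into boundedly many independent families. By (2.6), the centered sum has norm at most $Cm^C(\ell/R)^{d/2}$. ∎

### 3.3. The nonlinear part is stationary

By Lemma 3.2 we can define, for $R\ge1$, the centered stationary fields
$$S_R=\int_{R^2}^\infty\eta_t\,dt,\qquad N_R=\phi-P_{R^2}\phi-S_R.$$

**Proposition 3.3.** *Let $m\ge2$ and $R\ge1$.*

(i) $\|S_R\|_m\le Cm^CR^{-1/16}$.

(ii) *If $R\ge m^{1/d}$, then $\|S_R\|_m\le C(\log m+mR^{2-d})$.*

(iii) *The field $N_R$ has all moments, and $z=\nabla N_R+J_R$. For $r=m^{1/d}$ we have $\|N_r\|_m\le Cm^{2/d}$.*

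*Proof.* Write $S_R=2\int_R^\infty s^2\eta_{s^2}\,ds/s$. Lemma 3.2 gives (i). For (ii), use Proposition 2.1(ii) for $s\le m^{16C}$ and Lemma 3.2 for larger $s$. Part (iii) follows from (i), (ii), Corollary 2.2 and (2.3). ∎

*Proof of Theorem 1.3, except for the lower moment bound.* Part (i) follows by integrating $z=\nabla N_1+J_1$.

If $d\le4$, then $g_1\notin L^2$. By Fatou's lemma, the variance of the Poisson integral in (i) diverges as $|x|\to\infty$. Its integrand is uniformly bounded, so the normalized integral is asymptotically Gaussian. Hence the increments of $\phi$ are not tight, and no stationary version exists.

If $d\ge5$, then $\Phi=N_r+H_{r,\infty}$ is stationary and centered, with gradient $z$. By ergodicity it does not depend on $r$. For $r=m^{1/d}$, (2.4) gives $\|H_{r,\infty}\|_m\le C\sqrt m\,r^{2-d/2}=Cm^{2/d}$. Thus
$$\|\Phi\|_m\le Cm^{2/d}.\tag{3.1}$$
The reverse inequality is proved in Section 5.2. ∎

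## 4. Lower estimates for the gain

### 4.1. Deforming the coupling

We distribute the spare volume according to a local weight $V$.

**Proposition 4.1.** *Fix $\delta\in(0,1)$ and let $1\le R\le L\le1/\varepsilon$. Let $V$ be a stationary field with $0\le V\le\varepsilon^{\delta-1}$ and $\mathbb EV=1$, such that $V(0)$ depends only on $\mu$ in $B_L$. Then*
$$G(\varepsilon)\ge2\varepsilon\,\mathbb E\Big[V(0)\Big(S_R(0)-\int_{B_L}g_R\,d(\mu-1)\Big)\Big]-C\varepsilon^2\int_{B_{2L}}\frac{\mathbb E[V(0)V(x)]}{|x|^{d-2}}\,dx-o(\varepsilon),$$
*where the error is uniform in $V$, $R$ and $L$.*

*Proof.* (a) Put
$$v=-\varepsilon\int_{R^2}^\infty\nabla P_t(V-1)\,dt,\qquad \sigma=\operatorname{div}v=\varepsilon P_{R^2}(V-1).$$
The field $V$ has range of dependence $2L$. Applying (2.6) to cubes of side $L$ gives
$$\|\nabla^jP_t(V-1)\|_m\le C_{j,m}\,\varepsilon^{-1}t^{-j/2}\min\{1,L/\sqrt t\}^{d/2}.$$
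Hence $v$ is smooth, and $\|\nabla^jv\|_m\le C_{j,m}/\varepsilon$ for all $j,m$. By Sobolev embedding and Borel–Cantelli, $v$ grows sublinearly almost surely. Moreover, since $v$ is a gradient,
$$-\varepsilon\le\sigma\le\varepsilon^\delta,\qquad|\nabla\sigma|\le C\varepsilon^\delta,\qquad\|\nabla v\|_2^2=\|\sigma\|_2^2\le\varepsilon^{1+\delta}.$$

Integration by parts gives
$$\|v\|_2^2=\varepsilon^2\int g_{\sqrt2R}(x)\operatorname{Cov}(V(0),V(x))\,dx\le C\varepsilon^2\int_{B_{2L}}\frac{\mathbb E[V(0)V(x)]}{|x|^{d-2}}\,dx.$$
Using (2.3) and the independence of $V(0)$ from the points outside $B_L$, we also get
$$\mathbb E[v\cdot z]=\varepsilon\int_{R^2}^\infty\mathbb E[V(\eta_t-\xi_t)]\,dt=\varepsilon\,\mathbb E\Big[V(0)\Big(S_R(0)-\int_{B_L}g_R\,d(\mu-1)\Big)\Big].$$
It remains to show that $G(\varepsilon)\ge2\mathbb E[v\cdot z]-4\|v\|_2^2-o(\varepsilon)$.

(b) For small $\varepsilon$ and $0\le t\le1$, the density $\rho_t=1-t\sigma$ lies in $[\frac12,2]$. Let $X_t$ be the flow of the vector field $v/\rho_t$. The continuity equation gives $(X_t)_*dx=\rho_t\,dx$. Hence $\mathbb E\,Y(X_t(0))=\mathbb E[Y\rho_t]$ for stationary $Y\ge0$.

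Since $\rho_1\le1+\varepsilon$, the plan $(X_1,T)_*dx$ is $\varepsilon$-admissible. With $U=X_1-\mathrm{id}$, its mean cost is $\mathbb E|z-U|^2$. Thus
$$G(\varepsilon)\ge2\mathbb E[z\cdot U]-\|U\|_2^2,\qquad\|U\|_2^2\le\int_0^1\mathbb E\big[|v|^2/\rho_t\big]dt\le2\|v\|_2^2.$$

(c) We have $U-v=\int_0^1(1-t)\ddot X_t\,dt$ and $|\ddot X_t|\le C(|v||\nabla v|+\varepsilon^\delta|v|^2)(X_t)$. Consequently,
$$\|U-v\|_1\le C\big(\varepsilon^{(1+\delta)/2}\|v\|_2+\varepsilon^\delta\|v\|_2^2\big),\qquad\|U-v\|_2\le C\varepsilon^{-2}.$$
Put $\Lambda=\log\frac1\varepsilon$. By Proposition 2.1(i), $\|z1_{\{|z|>\Lambda\}}\|_2$ decays faster than every power of $\varepsilon$. Young's inequality now yields
$$\mathbb E\big[|z||U-v|\big]\le\Lambda\|U-v\|_1+o(\varepsilon)\le\|v\|_2^2+o(\varepsilon).$$
Together with (b), this proves the claim. ∎

### 4.2. A single scale: $d=3$ and $d\ge5$

Let $n=|B_R|$ and $\sqrt n\le j\le n/4$. By Stirling's formula, the event $A=\{\mu(B_R)\le n-j\}$ satisfies $\mathbb P(A)\ge e^{-C_0j^2/n}$. Take $V(0)=1_A/\mathbb P(A)$ and $L=R$.

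Given their number, the points in $B_R$ are uniform. Also $g_R\ge cR^{2-d}$ on $B_R$. Hence
$$\mathbb E\Big[V(0)\int_{B_R}g_R\,d(\mu-1)\Big]\le-cjR^{2-d}.$$
Put $m=2j^2/n$. Then $2\le m\le R^d$, because the unit ball has volume less than $8$. By Hölder's inequality and Proposition 3.3(ii),
$$|\mathbb E[VS_R]|\le\mathbb P(A)^{-1/m}\|S_R\|_m\le C(\log m+mR^{2-d}).$$
Provided $\mathbb P(A)\ge\sqrt\varepsilon$ and $R\le1/\varepsilon$, Proposition 4.1 gives
$$G(\varepsilon)\ge\varepsilon\big(cjR^{2-d}-C\log m-CmR^{2-d}\big)-C\varepsilon^2R^2/\mathbb P(A)-o(\varepsilon).$$

For $d=3$ take $j=\sqrt n$. Then $G(\varepsilon)\ge c\varepsilon R^{1/2}-C\varepsilon^2R^2-C\varepsilon$. If $R$ is a small multiple of $\varepsilon^{-2/3}$, this gives $G(\varepsilon)\ge c\varepsilon^{2/3}$.

For $d\ge5$ take $j=\theta n$, and choose $R$ so that $C_0\theta^2n=\frac12\log\frac1\varepsilon$. Then
$$G(\varepsilon)\ge\varepsilon R^2(c\theta-C\theta^2)-C\varepsilon\log R.$$
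Fixing $\theta$ small gives $G(\varepsilon)\ge c\varepsilon(\log\frac1\varepsilon)^{2/d}$.

### 4.3. Many scales: $d=4$

Fix an integer $K\ge1$ and put
$$b=\varepsilon^{-1/(2K+13)},\qquad R=b,\qquad L=b^{K+1},\qquad \gamma=\frac1{\sqrt2\,\pi}.$$
For $1\le i\le K$ let $A_i=\{b^i\le|y|<b^{i+1}\}$ and $Y_i=\int_{A_i}g_b\,d(\mu-1)$. These variables are independent. In dimension four,
$$g_b(y)=\frac{1-e^{-|y|^2/(4b^2)}}{4\pi^2|y|^2},\qquad\text{so}\qquad\int_{A_i}g_b^2=\frac{\log b}{8\pi^2}+O(1),\qquad\sup g_b\to0.$$
For each real $\lambda$ we therefore have $\log\mathbb Ee^{\lambda Y_i}=(\frac{\lambda^2}{16\pi^2}+o(1))\log b$. By the Gärtner–Ellis theorem,
$$p_i:=\mathbb P(Y_i\le-\gamma\log b)=b^{-4\pi^2\gamma^2+o(1)}=b^{-2+o(1)}.$$
Define stationary fields by $V_i(0)=p_i^{-1}1_{\{Y_i\le-\gamma\log b\}}$, and let $V=\prod_iV_i$. Then $\mathbb EV=1$, and $V\le b^{-12}/\varepsilon$ for small $\varepsilon$. So Proposition 4.1 applies. We estimate its three terms.

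*The linear term.* By independence,
$$\mathbb E\Big[V(0)\int_{B_L}g_b\,d(\mu-1)\Big]=\sum_i\mathbb E[V_i(0)Y_i]\le-K\gamma\log b.$$

*The stress term.* With $m=\log\frac1\varepsilon$, Hölder's inequality and Proposition 3.3(i) give
$$|\mathbb E[VS_b]|\le(\sup V)^{1/m}\|S_b\|_m\le Cm^Cb^{-1/16}\to0.$$

*The quadratic term.* Let $b^j\le|x|<b^{j+1}$ with $1\le j\le K+1$. The factors $V_i(x)$ with $i\le j-2$ depend only on the points in $x+B_{b^{j-1}}$. This ball misses $A_i$ whenever $|i-j|\ge2$.

Bound each factor $V_i(x)$ with $i\ge j-1$, and each factor $V_i(0)$ with $|i-j|\le1$, by $b^{2+o(1)}$. There are at most $K-j+5$ of these. The remaining factors are independent and have mean one. Thus
$$\mathbb E[V(0)V(x)]\le b^{2(K-j)+10+o(1)}.$$
With $j=0$, the same bound holds trivially for $|x|<b$. Since $\int_{|x|<b^{j+1}}|x|^{-2}dx\le Cb^{2j+2}$, the quadratic term is at most $\varepsilon^2b^{2K+12+o(1)}=o(\varepsilon)$.

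We conclude that
$$G(\varepsilon)\ge\frac{2K}{2K+13}\,\gamma\,\varepsilon\log\frac1\varepsilon-o(\varepsilon).$$
As $K$ is arbitrary, this proves the lower bound for $d=4$.

## 5. Upper estimates for the gain

### 5.1. Deforming the potential

**Proposition 5.1.** *Let $f$ be a random $C^2$ function such that $w=\phi+f$ and $a=\nabla f$ are stationary and square integrable. Assume that $|D^2f|\le\lambda$ everywhere, for a constant $\lambda\le\frac12$. Then, for $\varepsilon\le1$,*
$$\tfrac12G(\varepsilon)\le\varepsilon\,\mathbb Ew_++\mathbb Ew_-+\|a\|_2^2+C\|D^2f\|_2\|w\|_2+C\lambda.$$

*Proof.* Put $x'=x+a(x)$. By (2.2) and Taylor's formula,
$$\psi(y)\le\tfrac12|x-y|^2-a(x)\cdot(y-x)+\tfrac12|a(x)|^2+\phi(x'),$$
$$f(y)\le f(x)+a(x)\cdot(y-x)+\tfrac\lambda2|x-y|^2,\qquad f(x)+\tfrac12|a(x)|^2\le f(x').$$
The stationary field $\Psi=\psi+f$ therefore satisfies
$$\Psi(y)\le\tfrac{1+\lambda}2|x-y|^2+w(x').\tag{5.1}$$
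On the other hand, the equality case of (2.2) gives
$$\Psi(T(x))\ge\tfrac{1-\lambda}2|z(x)|^2+w(x)+a(x)\cdot z(x).\tag{5.2}$$

Average (5.1) against the optimal $\varepsilon$-admissible plan, whose first marginal we denote by $\rho\,dx$. Average (5.2) against Lebesgue measure. Both left-hand sides give the mean of $\Psi$ against $\mu$. Hence
$$\tfrac12G(\varepsilon)\le\lambda F(0)-\mathbb E[a\cdot z]+\mathbb E[(\tilde\rho-1)w],$$
where $\tilde\rho\,dx$ is the image of $\rho\,dx$ under the diffeomorphism $x\mapsto x'$.

Since $z=\nabla w-a$, we have $-\mathbb E[a\cdot z]=\|a\|_2^2+\mathbb E[w\Delta f]$. Furthermore,
$$0\le\tilde\rho(x')\le1+\varepsilon+C|D^2f(x)|,$$
and the Jacobian of $x\mapsto x'$ is bounded above and below. Now use $(\tilde\rho-1)w\le(\tilde\rho-1)_+w_++w_-$ and the Cauchy–Schwarz inequality. ∎

We shall combine this with the following consequence of Markov's inequality:
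$$\mathbb E\big(|Y|-e\|Y\|_m\big)_+\le e^{1-m}\|Y\|_m.\tag{5.3}$$

### 5.2. The case $d\ge5$

Let $m=\log\frac1\varepsilon$. Choose $f$ constant in space, so that $w=\Phi+e\|\Phi\|_m$. Proposition 5.1, (5.3) and (3.1) give
$$G(\varepsilon)\le C\varepsilon\|\Phi\|_m\le C\varepsilon\Big(\log\frac1\varepsilon\Big)^{2/d}.$$
Combined with Section 4.2, the first inequality shows that $\|\Phi\|_m\ge cm^{2/d}$ for large $m$. Since $\Phi\not\equiv0$, this extends to all $m\ge2$, which completes the proof of Theorem 1.3.

### 5.3. Removing the long waves

Let $d\in\{3,4\}$, $0<\alpha\le\frac18$ and $1\le r\le L$. Truncate $\xi_{t/2}$ at the levels $\pm t^{-d/4+\alpha}$, apply $P_{t/2}$, and call the result $\hat\xi_t$. By (2.4), $\|\xi_t-\hat\xi_t\|_2$ decays faster than every power of $t$. So the stationary field
$$\Xi_L=\int_{L^2}^\infty(\xi_t-\hat\xi_t)\,dt$$
satisfies $\|\Xi_L\|_2\le C_\alpha L^{-4}$. Define $f_0$ by
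$$\phi+f_0=N_r+H_{r,L}+\Xi_L.$$
By Proposition 3.3(iii), $\nabla f_0=-\int_{L^2}^\infty\nabla\hat\xi_t\,dt$. It follows that
$$|D^2f_0|\le CL^{-d/2+2\alpha},\qquad\|\nabla f_0\|_2\le CL^{1-d/2},\qquad\|D^2f_0\|_2\le CL^{-d/2}.\tag{5.4}$$

### 5.4. The case $d=4$

Fix $0<\delta\le\frac12$ and put
$$m=\log\tfrac1\varepsilon,\qquad r=m^{1/4},\qquad L=\varepsilon^{-1/2-\delta},\qquad\alpha=\delta/4.$$
By (5.4), we may take $\lambda=C\varepsilon^{1+\delta}$, and $\|\nabla f_0\|_2^2\le C\varepsilon$. Next,
$$\operatorname{Var}H_{r,L}=\int_{r^2}^{L^2}\!\!\int_{r^2}^{L^2}\frac{dt\,dt'}{16\pi^2(t+t')^2}\le\varsigma^2:=\frac{\log L}{8\pi^2}=\frac{(1+2\delta)m}{16\pi^2}.$$
Let $h=\varsigma\sqrt{2m}$. The kernel of $H_{r,L}$ is nonnegative, so (2.5) gives
$$\mathbb E(H_{r,L}+h)_-\le\frac{\varsigma^2}h\,e^{-m}\le C\varepsilon.$$
Take $f=f_0+h+e\|N_r\|_m$, and recall that $\|N_r\|_m\le C\sqrt m$. Using (5.3), we obtain
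$$\mathbb Ew_-=O(\varepsilon\sqrt m),\qquad\mathbb Ew_+\le h+O(\sqrt m),\qquad\|w\|_2=O(m).$$
Proposition 5.1 yields
$$G(\varepsilon)\le2\varepsilon h+O(\varepsilon\sqrt m)=\Big(\frac{\sqrt{1+2\delta}}{\sqrt2\,\pi}+o(1)\Big)\varepsilon\log\frac1\varepsilon.$$
Finally let $\delta\downarrow0$.

### 5.5. The case $d=3$

Put $r=1$, $L=\varepsilon^{-2/3}$ and $\alpha=\frac18$. Here a constant shift would lose a logarithm, so we lift the valleys of $H=H_{1,L}$ by a slowly varying field.

For $1\le t\le L^2$, cover $B_L$ by $C(L/\sqrt t)^3$ balls of radius $\sqrt t$. Sobolev embedding on each ball and (2.4) give
$$\Big\|\sup_{B_L}|\xi_t|\Big\|_{12}\le C(L/\sqrt t)^{1/4}t^{-3/4}.$$
Integrating in $t$, we see that $M(x)=\sup_{x+B_L}|H|$ satisfies $\|M\|_{12}\le CL^{1/2}$.

Let $\varrho_L$ be a standard mollifier supported in $B_L$, and put
$$h=\varrho_L*\min\{M,L\}+L^{1/2}.$$
Then $h\ge\min\{|H|,L\}+L^{1/2}$ and $|D^2h|\le C/L$. Moreover, $\|\nabla^jh\|_2\le CL^{1/2-j}$ for $j\le2$.

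Take $f=f_0+h$, so that $w=N_1+H+\Xi_L+h$. Then $\|w\|_2\le CL^{1/2}$ and
$$\mathbb Ew_-\le\mathbb E(|H|-L)_++\mathbb E(|N_1|-L^{1/2})_++\|\Xi_L\|_1\le C/L.$$
By (5.4), Proposition 5.1 applies with $\lambda=C/L$. It gives
$$G(\varepsilon)\le C(\varepsilon L^{1/2}+L^{-1})\le C\varepsilon^{2/3}.$$
This completes the proof of Theorem 1.1. ∎

*Proof of Corollary 1.2.* Convex combinations of plans show that $G$ is concave, and $G(0)=0$. So for every $K>1$ its one-sided derivatives satisfy
$$\frac{G(K\varepsilon)-G(\varepsilon)}{(K-1)\varepsilon}\le G'(\varepsilon)\le\frac{G(\varepsilon)}\varepsilon.$$
Apply the asymptotics of $G$, with a large fixed $K$. By (2.1), $\mathfrak c'(\beta)=\beta^{-1-2/d}G'(1/\beta-1)+O(1)$, and the claim follows. ∎

## 6. Moment bounds for the displacement

This section proves Proposition 2.1. It uses only Sections 2.1–2.3 and the following classical bound ([T]; see also [GT]). For $d\ge3$ and $n$ independent uniform points $X_i$ in $[0,1]^d$,
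$$\mathbb E\,W_2^2\Big(\frac1n\sum_i\delta_{X_i},\,dx\Big)\le Cn^{-2/d}.\tag{6.1}$$

Put
$$\mathsf E(R)=\sup_{R'\ge R}\langle|z|^2\rangle_{B_{R'}}.$$
By the maximal ergodic theorem this is almost surely finite. It is nonincreasing, and $\mathsf E(R)\le2^d\mathsf E(2R)$.

Let $Q=[-4R,4R]^d$ and $\kappa=\mu(Q)/|Q|$. Let $\mathcal W$ be the quadratic Wasserstein distance between $1_Q\mu$ and $\kappa1_Q\,dx$. For a constant $\theta\in(0,1)$ to be fixed below, put
$$\mathsf D_0(R)=(1+\kappa)R^{-d}\mathcal W^2+R^2(\kappa-1)^2+\langle|J_{\theta R}|^2\rangle_Q.$$
For dyadic $R\ge1$, let $\mathsf D(R)=\sup_{i\ge0}\mathsf D_0(2^iR)$.

**Lemma 6.1.** *There are constants $\theta,\delta,C_1>0$ with the following property. If $R\ge1$ is dyadic and $\mathsf E(R)\le\delta R^2$, then*

(i) $|z(x)|\le\frac1{10}\max\{R,|x|\}$ *at every point where $u$ is differentiable;*

(ii) $|\tau|(B_{R'})\le CR'^{\,d}\,\mathsf E(R)$ *for all $R'\ge R$;*

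(iii) $\mathsf E(R)\le C_1\mathsf D(R)$.

*Proof.* (a) Monotonicity of $T$ reads $(z(x')-z(x))\cdot(x'-x)\ge-|x'-x|^2$. Apply it to all $x'$ within distance $t/4$ of $x+\frac t2z(x)/|z(x)|$. This gives $|z(x)|\le4t+4|z(x')|$, and hence
$$|z(x)|\le4t+C\langle|z|\rangle_{x+B_t}.$$
With $t=\max\{R,|x|\}/80$ and $\delta$ small, we get (i). By (i), a transport segment that meets $B_{R'}$ starts in $B_{2R'}$. This proves (ii).

(b) Subtract the same constant from $\phi$ and $\psi$, so that $\langle\phi\rangle_Q=0$. Put $A=R^{-1}\langle\phi^2\rangle_Q^{1/2}$. Choose $0\le\chi\le1$, equal to one on $B_{2R}$ and supported in $B_{3R}$, with $|\nabla\chi|\le C/R$. Let $q'$ be an optimal plan for $\mathcal W$. By (2.2),
$$\int\chi(T)\big(\tfrac12|z|^2+\phi\big)dx=\int\chi\psi\,d\mu\le\int\chi(y)\big(\tfrac12|x-y|^2+\phi(x)\big)dq'.$$
By (i), $\chi(T)$ equals one on $B_R$ and vanishes outside $Q$. Therefore
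$$\tfrac12\int_{B_R}|z|^2\le\tfrac12\mathcal W^2+\int\phi(x)\big(\chi(y)-\chi(x)\big)dq'+(\kappa-1)\int\chi\phi+\int_Q\phi\,\big(\chi-\chi(T)\big).$$
The Cauchy–Schwarz inequality yields
$$\langle|z|^2\rangle_{B_R}\le C\mathsf D_0(R)+CA\big(\mathsf D_0(R)^{1/2}+\mathsf E(R)^{1/2}\big).\tag{6.2}$$

(c) For every $y$ we have $\|\phi-\phi(\cdot+y)\|_{L^2(Q)}\le C|y|(R+|y|)^{d/2}\mathsf E(R)^{1/2}$. Integrate this against $k_{\theta^2R^2}$, and apply Poincaré's inequality to $P_{\theta^2R^2}\phi$ on $Q$. We obtain
$$A\le C\theta\,\mathsf E(R)^{1/2}+C\langle|P_{\theta^2R^2}z|^2\rangle_Q^{1/2}.$$
By (ii) and Gaussian decay, $|\nabla\eta_t|\le C_\theta t^{-3/2}\mathsf E(R)$ on $Q$ for $t\ge\theta^2R^2$. Now (2.3) and the assumption $\mathsf E(R)\le\delta R^2$ give
$$A\le C\mathsf D_0(R)^{1/2}+\big(C\theta+C_\theta\sqrt\delta\big)\mathsf E(R)^{1/2}.$$
Insert this into (6.2), and choose first $\theta$ and then $\delta$ small. By Young's inequality,
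$$\langle|z|^2\rangle_{B_R}\le C\mathsf D_0(R)+2^{-d-1}\mathsf E(R).$$

The hypothesis of the lemma also holds for every $2^iR$. Moreover, $\mathsf E(R)\le2^d\sup_i\langle|z|^2\rangle_{B_{2^iR}}$. Hence $\mathsf E(R)\le C\mathsf D(R)+\frac12\mathsf E(R)$, which proves (iii). ∎

**Lemma 6.2.** *For dyadic $R$ and $2\le m\le R^d$ we have $\|(\mathsf D(R)-C)_+\|_m\le CmR^{2-d}$.*

*Proof.* Bernstein's inequality and (2.4) give
$$\|\kappa-1\|_{4m}\le C\sqrt m\,R^{-d/2}\le C,\qquad\|J_{\theta R}\|_{2m}\le C\sqrt m\,R^{1-d/2}.$$
Given $\kappa$, the points in $Q$ are independent and uniform, and (6.1) yields $\mathbb E[\mathcal W^2\mid\kappa]\le C(1+\kappa)R^d$. Furthermore, $\mathcal W$ is a $1$-Lipschitz function of the vector of their positions, for the Euclidean norm. Gaussian concentration on the cube [L, Chapter 2] gives
$$\|\mathcal W-\mathbb E[\mathcal W\mid\kappa]\|_{4m}\le C\sqrt m\,R.$$
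By Hölder's inequality, the claimed bound holds for $\mathsf D_0(R)$. Summing over the scales $2^iR$ proves it for $\mathsf D(R)$. ∎

*Proof of Proposition 2.1.* Let $r_*$ be the smallest dyadic $R\ge1$ with $2^dC_1\mathsf D(R)\le\delta R^2$. Apply Markov's inequality and Lemma 6.2, with $m$ a small multiple of $R^d$. This gives $\mathbb P(r_*>R)\le Ce^{-cR^d}$, and so $\|r_*\|_m\le Cm^{1/d}$.

The condition $\mathsf E(R)\le\delta R^2$ holds for all large $R$. If it holds at $2R$ and $R\ge r_*$, then Lemma 6.1(iii) gives
$$\mathsf E(R)\le2^d\mathsf E(2R)\le2^dC_1\mathsf D(R)\le\delta R^2.$$
By downward induction it holds for all dyadic $R\ge r_*$. Lemma 6.1(i) at $R=r_*$ now proves part (i).

Let $R\ge m^{1/d}$ be dyadic. Apply Lemma 6.1(ii) and (iii) at the scale $\max\{R,r_*\}$. For $R'<r_*$, use in addition $|\tau|(B_{R'})\le|\tau|(B_{r_*})\le Cr_*^{d+2}$. We get
$$\sup_{R'\ge R}\frac{|\tau|(B_{R'})}{R'^{\,d}}\le C\mathsf D(R)+Cr_*^{d+2}R^{-d}.$$
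We have $\|r_*^{d+2}\|_m\le Cm^{1+2/d}\le CmR^2$. By Lemma 6.2, the $L^m$ norm of the right-hand side is thus at most $C(1+mR^{2-d})$. By Gaussian decay, the left-hand side controls $s^2|\eta_{s^2}(0)|+s^3|\nabla\eta_{s^2}(0)|$ for all $s\in[R/2,R]$. This proves part (ii). ∎
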